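# Risk-Sensitive Mean-Field-Type Games with Measurable $L^p$-norm Drifts and Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk-sensitive games in which every player influences the law of the state, and the drift is the $L^\alpha$-norm of an interaction kernel under that law. Tembine derived optimality equations for these games when $\alpha\ge1$, assuming smooth data and smooth dual functions. For bounded data and a Lipschitz, uniformly elliptic, uncontrolled diffusion coefficient, we prove a stochastic maximum principle in the weak formulation for every Borel kernel, every $\alpha\in(0,\infty)$ and interactions of any finite order. The adjoint process is unique. More generally, the principle holds for coefficients that are differentiable in total variation, with derivatives bounded in $L(\log L)^{1/2}$. For any smaller exponent, uniqueness of the state and differentiability of the cost can fail. For state feedback, compact action sets and under a continuity condition, we also prove that the backward-forward optimality system is solvable for every horizon, number of players and choice of risk indices. In general this solution uses public correlation and need not be a Nash equilibrium.

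## 1. Introduction

In a problem of mean-field type, the dynamics and the costs depend on the law of the state, and each decision-maker takes into account that her strategy changes this law. Attitudes toward risk can be included by exponentiating the accumulated cost. Tembine [22] combined these features with the drift

$$\bar b(t,x,m,u)=\Big(\int |b(t,x,y,u)|^\alpha\,m(dy)\Big)^{1/\alpha},\tag{1}$$

which arises in models of virus spread. We ask how much regularity the optimality equations of such a game require, and whether they have a solution.

### 1.1 On mean-field-type games with norm drifts

The results of [22] concern $\alpha\ge1$. For one player, Proposition 3 of that paper is a maximum principle for bounded, twice continuously differentiable data. Where the norm is not differentiable, an unspecified subgradient is used, and uniqueness of the adjoint process is asserted only for $b>0$.

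For several players, the main result [22, Section 3.1] describes equilibria through dual functions $v_i(t,x,z)$, where $z$ is the accumulated cost. Player $i$ minimizes $p_i\bar b+f_i$, where $f_i$ is her running cost and $p_i=\partial_xv_i/\partial_zv_i$. The existence and differentiability of the $v_i$ are assumed. The case $\alpha<1$ and the case of $k$-wise interactions are left open.

### 1.2 Related works

**One decision-maker.** For smooth data, maximum principles are given in [6] for general dependence on the law and in [11] for risk-sensitive costs. Delarue and Lavigne [10] allow unbounded costs, for linear dynamics and under convexity-concavity conditions. Without a mean field, Lipschitz coefficients are treated in [2] and measurable drifts in [20]. Locally Lipschitz data for control problems in Wasserstein space are treated in [23].

The closest work to ours is that of Carmona, Tangpi and Zhang [8]. They prove a Pontryagin principle in the weak formulation, for conditional McKean–Vlasov dynamics, using the linear derivative with respect to the measure. They bound the second moment of this derivative, which corresponds to Lipschitz continuity in the Le Cam distance. Well-posedness for drifts that are Lipschitz in total variation can be found in [18].

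**Two or more decision-makers.** Risk-sensitive games without a mean field are studied through backward equations in [12]. The risk-sensitive dual equation of mean-field type is derived in [3, 22], and systems for several risk-neutral populations in [4]. Existence results under structural and convexity conditions appear in [13], and in discrete time in [19].

### 1.3 Norm drifts: additional features

Take $b=1_{\{y>x\}}$ in (1) and put $A=m((x,\infty))$. Then $\bar b=A^{1/\alpha}$, with linear derivative $\alpha^{-1}A^{1/\alpha-1}1_{\{y>x\}}$. This derivative is not uniformly bounded when $\alpha>1$. Its variance under $m$ is $\alpha^{-2}A^{2/\alpha-1}(1-A)$, which is unbounded when $\alpha>2$. Thus the conditions of [8, 18] do not cover norm drifts in general.

We use two observations instead. Under nondegenerate noise, all attainable laws have the same null sets, so the zero set of $\bar b$ does not move with the law. Moreover, a bounded perturbation of the drift has a sub-Gaussian score. The derivative therefore only needs to be bounded in the space dual to sub-Gaussian variables, namely $L(\log L)^{1/2}$.

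### 1.4 Novelty and contribution

Throughout, the data are bounded, and the diffusion coefficient is Lipschitz, uniformly elliptic, and independent of the control and the law.

1. Theorem 1 is a maximum principle for $n$ players in the weak formulation. It assumes differentiability in total variation with an $L(\log L)^{1/2}$ bound. It needs no continuity in the state or the action and no convexity, and the players may have different information. It covers (1) for all bounded Borel kernels, all $\alpha>0$ and $k$-wise interactions. This settles the two open cases above in the nondegenerate setting.
2. Proposition 4 shows that Theorem 1 is false if the exponent $1/2$ is lowered.
3. Theorem 2 concerns state feedback, compact action sets and a continuity condition, which for (1) is continuity of $b$ in the actions. It constructs the dual functions, eliminates $z$, and proves that the coupled system has a solution, possibly with public correlation. No smallness or monotonicity is assumed.

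Ellipticity is not assumed in [22]. It cannot be dropped here, even for smooth kernels (Remark 1).

Several tools are borrowed. The Girsanov fixed point is that of [8, 18], and Lemma 4 is a relative of Wang's Harnack inequality [24]. Compactness of Markov strategies is used as in [5, 15], and convexification by a public signal as in [21]. Forward equations with Feynman–Kac weights appear in [7].

### 1.5 Structure of the paper

Section 2 treats one decision-maker. Section 3 states and proves the main results for games. Section 4 applies them to virus spread, and Section 5 concludes. The Appendix contains the stability results. We write all optimality conditions as minimum conditions, and $C$ denotes a constant that may change from line to line.

## 2. Mean-field-type game with one risk-sensitive decision-maker

Let $(\Omega,\mathcal F_T,(\mathcal F_t)_{t\le T},P)$ satisfy the usual conditions. It carries a $d$-dimensional Brownian motion $W$ with the representation property: every local martingale is its initial value plus an integral against $W$. We always assume:

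**(E)** The map $\sigma:[0,T]\times\mathbb R^d\to\mathbb R^{d\times d}$ is bounded and Lipschitz, and has a bounded inverse.

Let $dX_t=\sigma(t,X_t)dW_t$ with $X_0\sim m_0$. For a bounded progressive process $a$, let $D^a$ be the stochastic exponential of $\int\sigma^{-1}a\cdot dW$, and let $Q^a=D^a_TP$. Then

$$dX_t=a_t\,dt+\sigma(t,X_t)\,dB^a_t,$$

where $B^a$ is a $Q^a$-Brownian motion with the representation property [16, III.5.24]. For uniformly bounded drifts, $D^a_T$ and $1/D^a_T$ are bounded in every $L^p(P)$, $p<\infty$.

Under (E), a diffusion with a bounded Borel drift $a(t,x)$ has a transition density with upper and lower Gaussian bounds [1]. We write $\Gamma(s,x;t,y)$ for this density when the drift is zero. For $t>0$, the law $m^a_t$ of $X_t$ under $Q^a$ therefore belongs to the set $\mathcal M$ of probability measures equivalent to Lebesgue measure. We give $\mathcal M$ the total variation distance $\|\cdot\|$.

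The action set $U$ is a standard Borel space. A *control* is a progressive process $\nu$ with values in $\mathcal P(U)$. It is *pure* if its values are Dirac masses. We write $c(\dots,\nu)=\int c(\dots,u)\nu(du)$. Given a drift coefficient $\bar b$, the state equation is

$$a_t=\bar b(t,X_t,m^a_t,\nu_t).\tag{2}$$

When $a$ is fixed, we write $Q,B,m_t$ for $Q^a,B^a,m^a_t$, and $E$ for expectation under $Q$.

For $\theta\in\mathbb R$, let $\Phi(r)=(e^{\theta r}-1)/\theta$, with $\Phi(r)=r$ if $\theta=0$. The decision-maker minimizes

$$J(\nu)=E\,\Phi(\Psi),\qquad \Psi=\int_0^Tf(t,X_t,m_t,\nu_t)\,dt+h(X_T,m_T).$$

For $\theta\neq0$, this is an increasing function of $\theta^{-1}\log Ee^{\theta\Psi}$.

### 2.1 Regular coefficients

We use the following norm on $L(\log L)^{1/2}(Q)$:

$$N_Q(G)=\sup\big\{E_Q|G||S|:\ E_Qe^{S^2}\le e\big\}.$$

It is monotone in $|G|$. By Tonelli's theorem, it satisfies Minkowski's integral inequality.

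**Lemma 1.**

(a) $E|G|\le N_Q(G)\le(E|G|^2)^{1/2}$, and $N_Q(g(X_t))=N_{m_t}(g)$.

(b) If $0\le w\le M$ and $\int w\,dm=1$, then $N_m(w)\le(1+\log M)^{1/2}$.

(c) If $g$ is bounded and $m^j\to m$ in $\mathcal M$, then $\limsup_jN_{m^j}(g)\le2N_m(g)$.

*Proof.* (a) The constant $S=1$ is admissible, and every admissible $S$ has $ES^2\le1$. By Jensen's inequality, $E[|S|\mid X_t]$ is admissible whenever $S$ is.

(b) The entropy inequality gives
$$\int wS^2dm\le\int w\log w\,dm+\log\int e^{S^2}dm\le\log M+1.$$
Apply Cauchy–Schwarz under $w\,dm$.

(c) Let $w_j=dm^j/dm$, and let $S$ be admissible for $m^j$. For $\lambda\in[0,1]$ we have $e^{\lambda^2S^2}\le1+\lambda(e^{S^2}-1)$. Hence $\frac12w_jS1_{\{w_j\le2\}}$ is admissible for $m$, and
$$\int|g||S|\,dm^j\le2N_m(g)+\|g\|_\infty\, m^j(w_j>2)^{1/2}.$$
The last term tends to zero. ∎

**Definition 1.** A bounded Borel function $c(t,x,m,u)$, scalar or vector valued, is *regular* if there are a Borel function $c_m(t,x,m,u)(y)$ and a constant $K$ with the following properties. For each fixed $(t,x,m,u)$, the function $c_m$ is bounded in $y$, and

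$$c(t,x,m',u)-c(t,x,m,u)=\int c_m(t,x,m,u)\,d(m'-m)+o(\|m'-m\|)$$

as $m'\to m$ in $\mathcal M$. Moreover,

$$N_m\big(c_m(t,x,m,u)\big)\le K\quad\text{for all }(t,x,m,u).\tag{3}$$

Neither the bound in $y$ nor the remainder is required to be uniform. **We assume that $\bar b$, $f$ and $h$ are regular.** The following further condition is used only where it is stated.

**(C)** The set $U$ is a compact metric space. For each coefficient $c$ and each $(t,x)$, if $m^j\to m$ in $\mathcal M$ and $u^j\to u$, then
$$c(t,x,m^j,u^j)\to c(t,x,m,u),\qquad N_{m^j}\big(c_m(t,x,m^j,u^j)-c_m(t,x,m,u)\big)\to0.$$

**Lemma 2 (norm drifts).** Let $\alpha\in(0,\infty)$ and $k\ge1$, and let $b$ be Borel with $|b|\le L$. Then

$$c(t,x,m,u)=\Big(\int|b(t,x,y_1,\dots,y_k,u)|^\alpha\,m(dy_1)\cdots m(dy_k)\Big)^{1/\alpha}$$

is regular, with $K=kL(\alpha^{-1}+\alpha^{-1/2})$. If $U$ is compact metric and $b$ is continuous in $u$, then $c$ satisfies (C).

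*Proof.* Fix $(t,x,u)$. If $c$ vanishes at one $m\in\mathcal M$, it vanishes on all of $\mathcal M$, and we set $c_m=0$.

Otherwise, $|b|^\alpha/c^\alpha$ is a probability density with respect to $m^{\otimes k}$. Its marginal densities $w_1,\dots,w_k$ are bounded by $(L/c)^\alpha$. The chain rule gives $c_m=(c/\alpha)\sum_lw_l$. By Lemma 1(b),

$$N_m(c_m)\le\frac{kc}{\alpha}\big(1+\alpha\log(L/c)\big)^{1/2}\le K.\tag{4}$$

For (C), the convergence of $c$ follows from dominated convergence. If the limit of $c$ is positive, then $c_m$ converges boundedly and pointwise in $y$, and Lemma 1(a) applies. If the limit is zero, the middle term of (4) tends to zero. ∎

A continuously differentiable function of finitely many regular coefficients is regular. Norms may therefore enter each component of the drift, as well as the costs, with different exponents.

### 2.2 Existence of a solution to the state equation

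Fix a bounded drift $a$. For $G\in L^1(Q)$, define the process $RG$ by

$$E[G\mid\mathcal F_t]=E[G\mid\mathcal F_0]+\int_0^t(RG)_s\cdot\sigma(s,X_s)\,dB_s.$$

For a bounded progressive process $\gamma$, put $S^\gamma_t=\int_0^t\sigma^{-1}\gamma\cdot dB$.

**Lemma 3.** Let $N_Q(G)<\infty$, and let $|\gamma_t|\le\ell(t)$ with $\ell$ deterministic and bounded. Then

$$E\Big[|G|\sup_{s\le t}|S^\gamma_s|\Big]\le CN_Q(G)\Big(\int_0^t\ell^2\Big)^{1/2},\tag{5}$$

$$E\int_0^T|RG|\,dt\le CN_Q(G),\qquad E[GS^\gamma_T]=E\int_0^TRG\cdot\gamma\,dt.\tag{6}$$

The constants do not depend on $a$.

*Proof.* We have $\langle S^\gamma\rangle_t\le v^2:=\|\sigma^{-1}\|^2_\infty\int_0^t\ell^2$. The exponential martingale inequality gives $Q(\sup_{s\le t}|S^\gamma_s|>r)\le2e^{-r^2/2v^2}$. Integrating this bound,
$$E\exp\Big(\sup_{s\le t}|S_s^\gamma|^2/9v^2\Big)\le11/7<e.$$
This proves (5).

Let $\tau_j$ be the first time at which $\int_0^\cdot|RG|^2dt$ reaches $j$, capped at $T$. Conditioning on $\mathcal F_{\tau_j}$ and using Itô's isometry gives
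$$E[GS^\gamma_{\tau_j}]=E\int_0^{\tau_j}RG\cdot\gamma\,dt.$$
Take $\gamma=RG/|RG|$, with $0/0=0$. Then (5) and monotone convergence give the bound in (6). The identity in (6) follows by dominated convergence. ∎

**Lemma 4.** If $c$ is regular and $\gamma$ is as in Lemma 3, then for all $t>0$, $x$ and $u$,

$$|c(t,x,m_t^{a+\gamma},u)-c(t,x,m^a_t,u)|\le CK\Big(\int_0^t\ell^2\Big)^{1/2}.$$

*Proof.* The map $s\mapsto D_t^{a+s\gamma}$ is differentiable in $L^1(P)$. Its derivative is $D_t^{a+s\gamma}S_t$, where $S_t=\int_0^t\sigma^{-1}\gamma\cdot dB^{a+s\gamma}$. Thus $s\mapsto m_t^{a+s\gamma}$ is differentiable in total variation, and

$$\frac d{ds}c(t,x,m_t^{a+s\gamma},u)=E_{Q^{a+s\gamma}}\big[c_m(t,x,m_t^{a+s\gamma},u)(X_t)\,S_t\big].$$

Apply (3), (5) and the mean value inequality. ∎

**Proposition 1.** For every control, (2) has a solution, unique up to $dt\otimes P$-null sets.

*Proof.* Give the bounded progressive processes the norm $\operatorname{ess\,sup}_{t,\omega}e^{-\lambda t}|a_t|$. By Lemma 4, the right side of (2) is Lipschitz in $a$ with constant $CK(2\lambda)^{-1/2}$. It is a contraction for large $\lambda$. ∎

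### 2.3 Stochastic maximum principle

Fix a control $\nu$, and let $\eta_t=E[e^{\theta\Psi}\mid\mathcal F_t]$. This process lies between two positive constants. For a progressive process $\zeta\in L^1(dt\otimes Q)$, define

$$g(t,y)=E\big[\zeta_t\cdot\bar b_m(t,X_t,m_t,\nu_t)(y)+\eta_tf_m(t,X_t,m_t,\nu_t)(y)\big],$$
$$\hat g(y)=E\big[\eta_Th_m(X_T,m_T)(y)\big].$$

By Minkowski's inequality, these expectations converge absolutely almost everywhere. Also $N_{m_t}(g(t,\cdot))\le KE(|\zeta_t|+\eta_t)$ and $N_{m_T}(\hat g)\le C$.

The *adjoint equation* is the mean-field backward equation
$$dY_t=-g(t,X_t)\,dt+\zeta_t\cdot\sigma\,dB_t,\qquad Y_T=\Phi(\Psi)+\hat g(X_T),$$
in which the stochastic integral is required to be a martingale. Equivalently,

$$\zeta=R\Big(\Phi(\Psi)+\hat g(X_T)+\int_0^Tg(t,X_t)\,dt\Big).\tag{7}$$

**Proposition 2.** Equation (7) has a unique solution $\zeta\in L^1(dt\otimes Q)$.

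*Proof.* For a regular coefficient $c$ and an integrable progressive process $\xi$, put

$$\Lambda_c\xi=\int_0^Tg^\xi(t,X_t)\,dt,\qquad g^\xi(t,y)=E[\xi_t\cdot c_m(t,X_t,m_t,\nu_t)(y)].$$

Then $N_Q(g^\xi(t,X_t))\le KE|\xi_t|$. Equation (7) reads
$$\zeta=RG_0+R\Lambda_{\bar b}\zeta,\qquad G_0=\Phi(\Psi)+\hat g(X_T)+\Lambda_f\eta,$$
and $N_Q(G_0)\le C$.

Let $\|\xi\|_\lambda=E\int_0^Te^{\lambda t}|\xi_t|dt$, and choose $\gamma_t=e^{\lambda t}(R\Lambda_{\bar b}\xi)_t/|(R\Lambda_{\bar b}\xi)_t|$. By (6), the martingale property of $S^\gamma$, and (5),

$$\|R\Lambda_{\bar b}\xi\|_\lambda=\int_0^TE[g^\xi(t,X_t)S^\gamma_t]\,dt\le\frac{CK}{\sqrt{2\lambda}}\|\xi\|_\lambda.$$

For large $\lambda$, the unique solution is therefore

$$\zeta=\sum_{l\ge0}(R\Lambda_{\bar b})^lRG_0.\tag{8}$$

The series converges geometrically, uniformly in $\nu$. ∎

With this solution, define the Hamiltonian

$$H_t(u)=\zeta_t\cdot\bar b(t,X_t,m_t,u)+\eta_tf(t,X_t,m_t,u).$$

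Up to the positive factor $\eta_t$, it equals $p_t\cdot\bar b+f$ with $p=\zeta/\eta$.

**Proposition 3 (risk-sensitive maximum principle).** Let $\nu,\nu'$ be controls, and let $\nu^\varepsilon=\nu+\varepsilon(\nu'-\nu)$. Then

$$\lim_{\varepsilon\downarrow0}\frac{J(\nu^\varepsilon)-J(\nu)}\varepsilon=E\int_0^T\big(H_t(\nu'_t)-H_t(\nu_t)\big)dt.\tag{9}$$

If $J(\nu)\le J(\nu+1_I(\nu'-\nu))$ for every Borel set $I\subset[0,T]$, the right side of (9) is nonnegative. In particular, if $\bar u$ is optimal among pure controls, then for every $u\in U$,
$$H_t(\bar u_t)\le H_t(u)\qquad dt\otimes Q\text{-a.e.}$$

*Proof.* *Step 1: expansion of the coefficients.* Let $\varepsilon$ tend to zero along a sequence, and write the drift of $\nu^\varepsilon$ as $a+\varepsilon\gamma^\varepsilon$. The contractions in Proposition 1 for $\nu^\varepsilon$ and $\nu$ differ uniformly by $O(\varepsilon)$. Hence $\gamma^\varepsilon$ is uniformly bounded.

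Put $S^\varepsilon=S^{\gamma^\varepsilon}$. The density on $\mathcal F_t$ of the perturbed measure with respect to $Q$ is $1+\varepsilon S^\varepsilon_t+O(\varepsilon^2)$ in $L^2(Q)$. In particular, $\|m^\varepsilon_t-m_t\|=O(\varepsilon)$. For $c=\bar b,f,h$, set
$$A_c^\varepsilon(t,x,u)=E[c_m(t,x,m_t,u)(X_t)S^\varepsilon_t],$$
with $t=T$ when $c=h$. The difference

$$\varepsilon^{-1}\big[c(t,x,m^\varepsilon_t,u)-c(t,x,m_t,u)\big]-A^\varepsilon_c(t,x,u)$$

tends to zero for each $(t,x,u)$, by Definition 1. It is uniformly bounded, by (5) and Lemma 4.

Evaluate $A_c^\varepsilon$ along $(t,X_t,\nu_t)$, and put $\delta c=c(t,X_t,m_t,\nu'_t)-c(t,X_t,m_t,\nu_t)$. We obtain

$$\gamma^\varepsilon=\delta\bar b+A^\varepsilon_{\bar b}+o(1),\qquad
\frac{\Psi^\varepsilon-\Psi}\varepsilon=\int_0^T(\delta f+A^\varepsilon_f)\,dt+A_h^\varepsilon+o(1).\tag{10}$$

Both remainders are uniformly bounded and tend to zero almost everywhere. Since $\Phi'(\Psi)=\eta_T$,

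$$\frac{J(\nu^\varepsilon)-J(\nu)}\varepsilon=E\Big[\Phi(\Psi)S^\varepsilon_T+\eta_TA^\varepsilon_h+\int_0^T\eta\,(\delta f+A_f^\varepsilon)\,dt\Big]+o(1).\tag{11}$$

*Step 2: duality.* Apply (6) to (7). Fubini's theorem, justified by (3) and (5), gives

$$E\int_0^T\zeta\cdot\gamma^\varepsilon dt=E\Big[\Phi(\Psi)S^\varepsilon_T+\eta_TA_h^\varepsilon+\int_0^T(\zeta\cdot A^\varepsilon_{\bar b}+\eta A_f^\varepsilon)\,dt\Big].$$

Thus the right side of (11) equals
$$E\int_0^T\big[\zeta\cdot(\gamma^\varepsilon-A^\varepsilon_{\bar b})+\eta\,\delta f\big]dt+o(1).$$
Since $\zeta$ is integrable, (10) and dominated convergence give (9).

*Step 3: the minimum condition.* Let $I_j$ be the set of times $t$ for which the fractional part of $jt$ is at most $\varepsilon$. By Lemma 6 in the Appendix, $J(\nu+1_{I_j}(\nu'-\nu))\to J(\nu^\varepsilon)$. Under the stated hypothesis, $J(\nu^\varepsilon)\ge J(\nu)$, so (9) is nonnegative. For the last assertion, let $\nu'$ play $u$ on $\{H_t(u)<H_t(\bar u_t)\}$ and $\bar u$ elsewhere. ∎

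The one-player problem of [22] uses strong solutions and open-loop controls. Under (E), the same minimum condition holds in that formulation.

**Corollary 1.** Let the filtration be generated by a Brownian motion $\bar B$ under a measure $\bar Q$, and let $X_0$ be deterministic. Suppose that each component of $\bar b$ has the form (1), with $\alpha\ge1$ and a bounded kernel that is uniformly Lipschitz in $(x,y)$. Suppose that $f,h$ are regular and are continuous in $(x,m)$ for the Wasserstein distance $\mathcal W_\alpha$. If $\bar u$ minimizes the cost of the strong solution over all pure progressive controls, then it satisfies the minimum condition of Proposition 3.

*Proof.* By Minkowski's inequality, $\bar b$ is Lipschitz in $(x,m)$ for $\mathcal W_\alpha$, so strong solutions exist and are unique. Let $X$ and $\bar a$ be the optimal state and drift. Define $P$ by removing $\bar a$ with Girsanov's theorem. We are then in the setting above, with $Q^{\bar a}=\bar Q$. It suffices to prove $J(u)\ge J(\bar u)$ for each pure control $u$.

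Let $a,Q,m_t$ correspond to $u$, and put $\kappa=\sigma^{-1}(a-\bar a)$. Choose uniformly bounded simple predictable processes $\kappa^j\to\kappa$ in $L^2(dt\otimes P)$. Let $Q^j$ be the Girsanov measure under which $B^j=\bar B-\int\kappa^jdt$ is a Brownian motion. Then $Q^j\to Q$ in total variation.

By induction over the time grid of $\kappa^j$, the processes $B^j$ and $\bar B$ generate the same filtration. Thus $u$ is an open-loop control for $B^j$. Its strong solution $X^j$ therefore has cost at least $J(\bar u)$. On the other hand,

$$dX_t=\big[\bar b(t,X_t,m_t,u_t)+\sigma(\kappa^j_t-\kappa_t)\big]dt+\sigma\,dB^j_t .$$

All moments are uniformly bounded, so the law of $X_t$ under $Q^j$ tends to $m_t$ in $\mathcal W_\alpha$. The Burkholder–Davis–Gundy and Gronwall inequalities give $E_{Q^j}\sup_t|X^j_t-X_t|^{\alpha\vee2}\to0$. Hence the cost of $X^j$ tends to $J(u)$. ∎

### 2.4 Sharpness of the assumptions

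For $0<\beta<1/2$, define $N^\beta$ like $N$, with $e^{|S|^{1/\beta}}$ in place of $e^{S^2}$. This is a norm on $L(\log L)^\beta$. The proof of Lemma 1(b) gives $N^\beta_m(w)\le(1+\log M)^\beta$.

**Proposition 4.** Let $0<\beta<1/2$, and replace $N$ by $N^\beta$ in Definition 1. Then each of the following can occur.

(a) The state equation has two solutions.

(b) The state equation is uniquely solvable for every control, but the limit in (9) is $+\infty$ at an optimal control. Thus (9) holds for no integrable $\zeta$.

*Proof.* Take $d=T=\sigma=1$, $X_0=0$ and $U=\{0,1\}$. Let $F$ be the standard Gaussian tail function. Since $-F'(r)/F(r)\ge r$,

$$\log\frac{F(r-s)}{F(r)}\ge s(r-s),\qquad0\le s\le r.\tag{12}$$

Let $\chi$ be smooth and nondecreasing, with $\chi(s)=s$ on $[-1,1]$ and with $\chi'$ compactly supported. Given $r_t\ge1$ and $q_t$ with $C^{-1}r_t^{-2}\le q_t\le Cr_t^{-2\beta}$, put

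$$I_t=(r_t\sqrt t,\infty),\qquad\bar b(t,m,u)=u+\chi\Big(q_t\log\frac{m(I_t)}{F(r_t)}\Big).$$

Its derivative is $q_t\chi'(\cdot)1_{I_t}/m(I_t)$, which vanishes unless $\log(1/m(I_t))\le Cr_t^2$. Hence $N_m^\beta(\bar b_m)\le Cq_tr_t^{2\beta}\le C$.

(a) Take $r_t=2t^{-1/(2-4\beta)}$ and $1/q_t=\log[F(r_t-\sqrt t)/F(r_t)]$. By (12),
$$2^{-2\beta}r_t^{2\beta}=\tfrac12\sqrt t\,r_t\le1/q_t\le Cr_t^2,$$
so this choice is allowed. For $u\equiv0$, both $a\equiv0$ and $a\equiv1$ solve (2).

(b) For $t<1$, take $r_t=(1-t)^{-1/(1-2\beta)}$ and $q_t=r_t^{-2\beta}$. The drift is regular on $[0,\tau]$ for every $\tau<1$, so (2) is uniquely solvable. The iteration in Proposition 1 preserves $a\ge0$. Thus $u\equiv0$, which gives $a\equiv0$, is optimal for $\theta=0$, $f=0$ and $h=\tanh x$.

The control $(1-\varepsilon)\delta_0+\varepsilon\delta_1$ gives $X_t=B_t+M(t)$, with $M$ deterministic and $\varepsilon\le M'\le C$. By (12), there is $t_0\in(0,1)$, independent of $\varepsilon$, such that

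$$M'(t)\ge\min\Big\{1,\frac{M(t)}{2(1-t)}\Big\}\qquad\text{for }t\ge t_0.$$

Suppose that $M(1)=O(\varepsilon)$ along a sequence $\varepsilon\to0$. For each fixed $t\in(t_0,1)$ and small $\varepsilon$, integration gives $M(t)\ge\varepsilon t_0\sqrt{(1-t_0)/(1-t)}$. This is a contradiction for $t$ close to $1$. So $M(1)/\varepsilon\to\infty$, and the cost $E\tanh(B_1+M(1))$ has an infinite derivative. ∎

**Remark 1.** For $\alpha<1$, noise is needed even if the kernel is smooth. Take $\sigma=0$, $m_0=\frac12(\delta_0+\delta_{10})$ and $c=2^{-1/\alpha}$. Let $b=x-ct$ near $(x,y)=(0,0)$, let $b=1$ near $(0,10)$, and let $b=0$ for $x$ near $10$. For short times, the atom starting at $0$ has position $ct+e(t)$, where
$$e'=c\big[(1+|e|^\alpha)^{1/\alpha}-1\big],\qquad e(0)=0.$$
This equation has the zero solution and also a positive one.

## 3. Mean-field-type games: two or more risk-sensitive players

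Let $U=U_1\times\dots\times U_n$. Player $i$ has a risk index $\theta_i\in\mathbb R$ and regular costs $f_i,h_i$. These define $\Phi_i,\Psi_i,J_i,\eta_i,\zeta_i,H_i$ as in Section 2.

Her information is a sub-$\sigma$-field $\mathcal G_i$ of the progressive $\sigma$-field, containing the sets $I\times\Omega$ for Borel $I\subset[0,T]$. A pure strategy is a $\mathcal G_i$-measurable map into $U_i$, and a mixed strategy is such a map into $\mathcal P(U_i)$. A profile defines the control $\nu=\nu_1\otimes\dots\otimes\nu_n$. *State feedback* means that every $\mathcal G_i$ is generated by $(t,X_t)$.

When a player deviates, the other strategies are held fixed as functions of $(t,\omega)$, and the flow $m$ is recomputed from (2).

### 3.1 Main result

**Theorem 1.** Assume (E), and let $\bar b,f_i,h_i$ be regular. In particular, the components of $\bar b$ may be $L^\alpha$-norms of bounded Borel $k$-wise kernels, for any $\alpha\in(0,\infty)$.

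(i) For every profile, the state equation (2) and each player's adjoint equation (7) have unique solutions, and (9) holds for each $J_i$.

(ii) Let $\nu$ be a Nash equilibrium of the game in pure strategies, or of the game in mixed strategies. Then, for every $i$ and every pure strategy $u_i$,

$$E_{dt\otimes Q}\big[H_i(u_i,\nu_{-i})-H_i(\nu)\,\big|\,\mathcal G_i\big]\ge0\quad\text{a.e.}$$

*Proof.* Part (i) is contained in Propositions 1–3. For (ii), take $A\in\mathcal G_i$, and obtain $\nu'$ from $\nu$ by letting player $i$ use $u_i$ on $A$. For every Borel set $I$, the control $\nu+1_I(\nu'-\nu)$ is a unilateral deviation, and it is pure if $\nu$ is pure. By Proposition 3, the integral of $H_i(u_i,\nu_{-i})-H_i(\nu)$ over $A$ is nonnegative. ∎

For state feedback, these conditions become a closed system on $[0,T]\times\mathbb R^d$. Let the $U_i$ be compact metric spaces, and assume (C). For $p=(p_1,\dots,p_n)$, consider the static game with costs

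$$u\mapsto p_i\cdot\bar b(t,x,m,u)+f_i(t,x,m,u).\tag{13}$$

Let $\mathcal E(t,x,m,p)\subset\mathcal P(U)$ be the closed convex hull of its mixed Nash equilibria. An element of $\mathcal E$ is implemented by a public lottery that selects an equilibrium.

Given a Borel map $\nu:[0,T]\times\mathbb R^d\to\mathcal P(U)$, evaluate all coefficients at $(t,x,m_t,\nu(t,x))$, where $m_t=\rho(t,x)dx$. Put $\mathcal A=\bar b\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)$. The system is

$$\begin{aligned}
&\partial_t\rho=\mathcal A^*\rho,&&\rho(0)=m_0,\\
&\partial_t\rho_i=\mathcal A^*\rho_i+\theta_if_i\rho_i,&&\rho_i(0)=m_0,\\
&(\partial_t+\mathcal A)\varphi_i+f_i(1+\theta_i\varphi_i)=0,&&\varphi_i(T)=\Phi_i(h_i),\\
&(\partial_t+\mathcal A)\psi_i+g_i=0,&&\psi_i(T)=\hat g_i,
\end{aligned}\tag{14}$$

together with

$$\nu(t,x)\in\mathcal E\big(t,x,m_t,p(t,x)\big)\ \text{ a.e.},\qquad p_i=\bar\zeta_i/\bar\eta_i.\tag{15}$$

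Here
$$\bar\zeta_i=\rho_i\nabla\varphi_i+\rho\nabla\psi_i,\qquad\bar\eta_i=\rho_i(1+\theta_i\varphi_i),$$
$$g_i(t,y)=\int\big[\bar\zeta_i\cdot\bar b_m(y)+\bar\eta_if_{i,m}(y)\big]dx,\qquad\hat g_i(y)=\int\bar\eta_i(T,x)h_{i,m}(y)\,dx.$$

The equations are understood in the sense of distributions. We require $\varphi_i$ to be bounded, and $\nabla\varphi_i,\psi_i,\nabla\psi_i,g_i$ to lie in $L^1(\rho\,dt\,dx)$. Initial values are weak limits. Terminal values are $L^1(Q)$-limits along $X$.

**Theorem 2.** Assume the hypotheses of Theorem 1 and (C), with compact metric action sets. Let $T$, $n$ and the $\theta_i$ be arbitrary.

(i) Every pure or mixed Nash equilibrium in state feedback gives a solution of (14)–(15).

(ii) The system (14)–(15) has a solution. If every game (13) has a unique mixed equilibrium and that equilibrium is pure, then $\nu$ is pure.

### 3.2 Dual functions

Put $z_{i,t}=\int_0^tf_i\,ds$.

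**Proposition 5.** For every Borel map $\nu(t,x)$, the system (14) has a solution in which $m_t$ is the flow given by Proposition 1, and the functions

$$v_i(t,x,z)=\Phi_i(z)+e^{\theta_iz}\varphi_i(t,x)+\psi_i(t,x)$$

satisfy $\zeta_{i,t}=\nabla_xv_i(t,X_t,z_{i,t})$ and $\eta_{i,t}=\partial_zv_i(t,X_t,z_{i,t})$. Moreover,

$$\bar\zeta_i(t,x)dx=E[\zeta_{i,t};X_t\in dx],\qquad\bar\eta_i(t,x)dx=E[\eta_{i,t};X_t\in dx].\tag{16}$$

By (14), we have $(\partial_t+\mathcal A+f_i\partial_z)v_i+g_i=0$. This is the dual equation of [22], with the Hamiltonian evaluated at $\nu$.

*Proof.* Drop the index $i$, except in $\rho_i$. We use the following linear theory [17]. Under (E), with bounded Borel drift, potential, source and terminal value, the Feynman–Kac function is bounded and belongs to $W^{1,2}_{p,\rm loc}((0,T)\times\mathbb R^d)$ for every $p<\infty$. It solves the backward equation almost everywhere, and Itô's formula applies to it.

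This gives $\varphi$. Since $\Phi(z+r)=\Phi(z)+e^{\theta z}\Phi(r)$, the Markov property yields

$$E[\Phi(\Psi)\mid\mathcal F_t]=\Phi(z_t)+e^{\theta z_t}\varphi(t,X_t).$$

Hence $(R\Phi(\Psi))_t=e^{\theta z_t}\nabla\varphi(t,X_t)$ and $\eta_t=e^{\theta z_t}(1+\theta\varphi(t,X_t))$.

Take $g,\hat g$ from Section 2.3. Truncate $\zeta$ and the kernels $c_m(t,x,m,u)(y)$ at level $M$ in their definitions, to obtain bounded functions $g^M,\hat g^M$. Each kernel is bounded in $y$, so it is unchanged for large $M$. Minkowski's inequality and dominated convergence give

$$\int_0^TN_{m_t}(g-g^M)\,dt+N_{m_T}(\hat g-\hat g^M)\to0.$$

Let $\psi^M$ be the Feynman–Kac function for the truncated data. Then $\psi^M(t,X_t)$ converges in $L^1(Q)$, uniformly in $t$. By (6), $\nabla\psi^M(t,X_t)$ converges in $L^1(dt\otimes Q)$ to $R(\hat g(X_T)+\int_0^T g\,dt)$.

The density $\rho$ of $m_t$ is locally bounded below for $t>0$. So $\psi^M$, $\nabla\psi^M$ and $g^M$ converge in $L^1_{\rm loc}$. Since $\sigma\sigma^\top$ is Lipschitz, the equation passes to the limit $\psi$. The terminal conditions follow from the continuity of martingales, and (7) gives the formula for $\zeta$.

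Finally, let $\rho_i$ be the density of $E[e^{\theta z_t};X_t\in dx]$. Itô's formula gives the two forward equations. The formulas for $\zeta$ and $\eta$ give (16), which identifies $g,\hat g$ with the sources in (14). ∎

### 3.3 Solvability of the backward-forward system

*Proof of Theorem 2.* (i) Apply Theorem 1(ii) to a countable dense set of constant actions. By (16) and continuity in the actions, $\nu(t,x)$ is a Nash equilibrium of (13) for almost every $(t,x)$.

(ii) Let $\mathcal Y$ be the set of Borel maps $[0,T]\times\mathbb R^d\to\mathcal P(U)$, modulo null sets. It is convex, compact and metrizable in the weak-star topology of the dual of $L^1([0,T]\times\mathbb R^d;C(U))$; see [9]. For $\nu\in\mathcal Y$, use Proposition 5 to define

$$\mathsf H^\nu_i(t,x)=\bar\zeta_i(t,x)\cdot\bar b(t,x,m_t,\cdot)+\bar\eta_i(t,x)f_i(t,x,m_t,\cdot)\in C(U).$$

Since $\bar\eta_i>0$, these costs have the same equilibria as (13).

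*Step 1: continuity.* We claim that if $\nu^j\to\nu$ in $\mathcal Y$, then along a subsequence $\mathsf H^{\nu^j}(t,x)\to\mathsf H^\nu(t,x)$ in $C(U)^n$ for almost every $(t,x)$.

For $\phi\in C([0,T]\times U)$, put $k_j(t,x)=\int\phi(t,u)(\nu^j-\nu)(t,x;du)$. These functions are uniformly bounded and tend to zero weak-star. By the Markov property,

$$E_P\Big(\int_0^Tk_j(t,X_t)dt\Big)^2=2E_P\int_0^Tk_j(s,X_s)\Big[\int_s^T\!\!\int k_j(t,y)\Gamma(s,X_s;t,y)\,dy\,dt\Big]ds.$$

The bracket tends to zero boundedly and pointwise. Use a countable dense family of functions $\phi$ and pass to a subsequence. Then, almost surely, $dt\,\nu^j(t,X_t;du)$ converges weakly to $dt\,\nu(t,X_t;du)$.

By Lemmas 6 and 7, $m^j_t\to m_t$ in $\mathcal M$, and $(\bar\zeta_i^j,\bar\eta^j_i)\to(\bar\zeta_i,\bar\eta_i)$ in $L^1(dt\,dx)$. A further subsequence and (C) give the claim.

*Step 2: fixed point.* The mixed Nash equilibria of a game $\mathsf H\in C(U)^n$ form a nonempty compact set [14], and the equilibrium correspondence has a closed graph. It therefore has a Borel selection, by the Kuratowski–Ryll-Nardzewski theorem.

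Let $\mathcal T(\nu)$ consist of all $\pi\in\mathcal Y$ such that, almost everywhere, $\pi(t,x)$ lies in the closed convex hull of the equilibria of $\mathsf H^\nu(t,x)$. This set is nonempty and convex.

To see that $\mathcal T$ has a closed graph, let $\nu^j\to\nu$ and $\pi^j\to\pi$ with $\pi^j\in\mathcal T(\nu^j)$. For $\phi\in C(U)$, let $s(\mathsf H,\phi)$ be the largest integral of $\phi$ against an equilibrium of $\mathsf H$. It is bounded and upper semicontinuous in $\mathsf H$. For every integrable $w\ge0$, Step 1 and Fatou's lemma give, along a subsequence,

$$\iint w\,\pi(\phi)\,dt\,dx\le\limsup_j\iint w\,s(\mathsf H^{\nu^j},\phi)\,dt\,dx\le\iint w\,s(\mathsf H^\nu,\phi)\,dt\,dx.$$

Thus $\pi(t,x)(\phi)\le s(\mathsf H^\nu(t,x),\phi)$ almost everywhere, simultaneously for a countable dense family of $\phi$. By separation, $\pi\in\mathcal T(\nu)$.

A closed-graph correspondence with nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point [14]. A fixed point of $\mathcal T$ solves (14)–(15). The last assertion of the theorem follows from (15). ∎

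Theorem 2(ii) cannot be strengthened to the existence of a Nash equilibrium.

**Example 1.** Let $d=n=2$, $\sigma=I$, $X_0=0$, $U_i=[-1,1]$, $\bar b=(u_1,u_2)$, $f_i=0$ and $\theta_i=0$. Put
$$h_1=-h_2=\Big(\int w\,dm\Big)^2,\qquad w(x)=\tanh x_1-\delta\tanh x_2,$$
where $0<\delta<E_P\tanh(W^1_T+T)$.

Against any feedback of player 2, the constant actions $u_1=\pm1$ give opposite signs to $\int w\,dm_T$. Some constant action therefore makes it zero. At an equilibrium in state feedback, this integral must vanish, and it must still vanish after every deviation of player 2.

Apply (9) to the terminal cost $w$, and let $\varphi(t,x)=E[w(X_T)\mid X_t=x]$. The deviations $u_2=\pm\operatorname{sign}\partial_2\varphi$ show that $\partial_2\varphi=0$. But $\varphi(t,\cdot)\to w$ uniformly as $t\to T$, and $w$ depends on $x_2$. So there is no pure or mixed equilibrium in state feedback.

## 4. Virus spread over a network

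Consider a bounded version of the attacker–defender model of [22, Section 4]. The attacker chooses $u_1\in[0,1]$, the defender chooses $u_2\in[0,1]$, and

$$dX_t=r(X_t,m_t)\big[\gamma(X_t)+u_1-u_2\big]dt+\sigma\,dB_t,\qquad r(x,m)=\Big(\int\iota(x,y)^\alpha m(dy)\Big)^{1/\alpha}.$$

Here $\sigma>0$ is constant. The growth rate $\gamma\ge1$ and the contact intensity $\iota\ge0$ are bounded Borel functions. For instance, $\iota(x,y)=1_{\{|x-y|\le1\}}$ describes contacts of finite range. Let

$$f_1=\tfrac12u_1^2,\qquad f_2=\ell(x)+\tfrac12u_2^2,\qquad h_2=-h_1=\ell(x)+r(x,m),$$

where the damage $\ell$ is bounded and Borel.

By Lemma 2, all coefficients are regular and satisfy (C). In the game (13), each player has a strictly dominant action:

$$u_1=[-rp_1]_0^1,\qquad u_2=[rp_2]_0^1,$$

where $[s]_0^1=\min(1,\max(0,s))$. By Theorem 2, the system (14) closed by these two formulas has a solution for every $\alpha>0$, every $T$ and all $\theta_1,\theta_2$. Every equilibrium in state feedback is among its solutions.

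## 5. Concluding remarks

With bounded data and nondegenerate noise, the singularity of the $L^\alpha$-norm does not obstruct the maximum principle. The cost has the directional derivative (9), and the adjoint process is unique, for every Borel kernel and every $\alpha>0$. On the scale $L(\log L)^\beta$, the threshold for Theorem 1 is $\beta=1/2$.

We have not treated unbounded data, which include the original virus model of [22], or a diffusion coefficient that depends on the control or the law. Theorem 1 allows path-dependent strategies, but we have proved solvability of the coupled system only for state feedback.

## Appendix: stability under weak convergence of controls

A superscript $j$ marks the objects associated with the $j$-th drift or control.

**Lemma 5.** Let the drifts $a^j$ be uniformly bounded, and let $D^j_T\rightharpoonup\hat D$ in $L^2(P)$. Let $\xi$ be bounded and $\mathcal F_s$-measurable, with $s<t$. Then

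$$E_P[D^j_T\xi;X_t\in dy]\to E_P[\hat D\xi;X_t\in dy]\quad\text{in total variation.}$$

*Proof.* We may assume that $\xi\ge0$, and we may take $s$ arbitrarily close to $t$. We have $\|D^j_t-D^j_s\|_{L^2(P)}\le C\sqrt{t-s}$, and this bound passes to the weak limit. Replacing the densities by their conditional expectations given $\mathcal F_s$ therefore changes each measure by at most $C\sqrt{t-s}$.

After this replacement, the $j$-th measure has Lebesgue density $E_P[D^j_T\xi\,\Gamma(s,X_s;t,y)]$. These densities converge pointwise, and the total masses converge to the mass of the limit. Apply Scheffé's lemma, and then let $s\uparrow t$. ∎

**Lemma 6.** Suppose that one of the following holds.

(a) For two controls $\nu',\nu''$, we have $\nu^j=\nu'+1_{I_j}(\nu''-\nu')$ and $\nu=\nu'+\varepsilon(\nu''-\nu')$, where $1_{I_j}\rightharpoonup\varepsilon$ in $L^2(0,T)$.

(b) Condition (C) holds, and almost surely $dt\,\nu^j_t(du)\to dt\,\nu_t(du)$ weakly.

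Then $D^j_T\rightharpoonup D_T$ in $L^2(P)$, and $m^j_t\to m_t$ in $\mathcal M$ for $t>0$. Almost surely, $a^j\rightharpoonup a$ in $L^2(0,T)$ and $\Psi^j\to\Psi$. Consequently $J(\nu^j)\to J(\nu)$.

*Proof.* Take a subsequence with $D^j_T\rightharpoonup\hat D$. For each event $A$, Cauchy–Schwarz gives $P(A)^2\le Q^j(A)E_P[1/D^j_T]$. So $\hat Q=\hat DP$ is equivalent to $P$. Its marginals $\hat m_t$ lie in $\mathcal M$ for $t>0$, and $m^j_t\to\hat m_t$ by Lemma 5.

We claim that for $c=\bar b,f$, almost surely,

$$c(t,X_t,m^j_t,\nu^j_t)\rightharpoonup c(t,X_t,\hat m_t,\nu_t)\quad\text{in }L^2(0,T).\tag{17}$$

Replacing $m^j_t$ by $\hat m_t$ on the left makes a bounded error that tends to zero pointwise. In case (a), this follows from dominated convergence under $\nu'_t$ and $\nu''_t$. In case (b), it follows from (C) and compactness of $U$. The remaining convergence is immediate in case (a). In case (b), weak convergence with a fixed time marginal extends to bounded integrands that are measurable in $t$ and continuous in $u$ [9]. This proves (17).

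Let $\hat a$ be the limit in (17) for $c=\bar b$. For bounded $\mathcal F_s$-measurable $\xi$, we can pass to the limit in

$$E_P\Big[D^j_T\,\xi\Big(X_t-X_s-\int_s^ta^j_r\,dr\Big)\Big]=0.$$

Thus $X-X_0-\int\hat a\,dt$ is a $\hat Q$-martingale. Also $\hat Q=P$ on $\mathcal F_0$. The representation property and Girsanov's theorem give $\hat Q=Q^{\hat a}$. Hence $\hat a$ solves (2), and $\hat a=a$ by Proposition 1.

The weak limit is therefore unique, and the preceding convergences hold for the whole sequence. By (17) and the continuity of $h$ in $m$, $\Psi^j\to\Psi$ almost surely. Finally, $J(\nu^j)=E_P[D^j_T\Phi(\Psi^j)]\to J(\nu)$. ∎

**Lemma 7.** In case (b) of Lemma 6, the Lebesgue densities of $E^j[\zeta^j_t;X_t\in dx]$ and $E^j[\eta^j_t;X_t\in dx]$ converge in $L^1(dt\,dx)$ to the corresponding densities for $\nu$.

*Proof.* The limit $\zeta$ need not be integrable under $Q^j$, so we compare through bounded approximations. For random variables, write $G^j\Rightarrow G$ if for every $\varepsilon>0$ there is a bounded $G'$ with

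$$N_Q(G-G')+\limsup_jN_{Q^j}(G^j-G')\le\varepsilon.$$

For progressive processes, define $\Rightarrow$ in the same way, with the norms of $L^1(dt\otimes Q)$ and $L^1(dt\otimes Q^j)$. These relations are linear and are closed under approximation in the displayed sense. They hold for uniformly bounded sequences that converge almost everywhere.

*Step 1: $G^j\Rightarrow G$ implies $R^jG^j\Rightarrow RG$, and $\eta^j\Rightarrow\eta$.* By (6), it suffices to treat a fixed bounded $G$. Put $\xi=RG$. By the Burkholder–Davis–Gundy inequality, $\int_0^T|\xi|^2dt$ has all moments under $Q$. It therefore has all moments under $P$, and under $Q^j$ uniformly in $j$.

By Lemma 6,
$$\Delta^j_t=\int_t^T\xi\cdot(a^j-a)\,ds\to0$$
almost surely. The moment bounds then give $\|\Delta^j_t\|_{L^2(Q^j)}\to0$. We have

$$G=E[G\mid\mathcal F_t]+\int_t^T\xi\cdot\sigma\,dB^j+\Delta^j_t.$$

At $t=0$ this gives $R^jG=\xi+R^j\Delta^j_0$, and the norm of the last term tends to zero by (6). Truncating $\xi$ proves that $R^jG\Rightarrow\xi$.

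The same identity gives $E^j[G\mid\mathcal F_t]-E[G\mid\mathcal F_t]=E^j[\Delta^j_t\mid\mathcal F_t]$. Take $G=\eta_T$. Since $\eta^j_T\to\eta_T$ boundedly, we get $\eta^j\Rightarrow\eta$.

*Step 2: $\xi^j\Rightarrow\xi$ implies $\Lambda^j_c\xi^j\Rightarrow\Lambda_c\xi$, for $c=\bar b,f$.* These operators have norm at most $K$, so it suffices to treat a fixed bounded $\xi$.

Cover $U$ by finitely many balls of radius $\delta$ with centres $u_l$, and take a subordinate continuous partition of unity $(\pi_l)$. With $T_M$ denoting truncation at level $M$, put

$$\kappa(t,x,u,y)=\sum_l\pi_l(u)\,T_Mc_m(t,x,m_t,u_l)(y),$$
$$e_j(t,x)=\sup_uN_{m^j_t}\big(c_m(t,x,m^j_t,u)-\kappa(t,x,u,\cdot)\big).$$

Define $e$ like $e_j$, with $m_t$ in place of $m^j_t$. These functions are measurable, since the suprema can be taken over countable sets. We have $e_j\le K+M$ and $e\le2K$.

By (C), the map $u\mapsto c_m(t,x,m_t,u)$ is uniformly continuous for $N_{m_t}$. Thus $e\to0$ pointwise if first $M\to\infty$ and then $\delta\to0$.

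For fixed $M,\delta,t,x$, take almost maximizing actions in $e_j$ and extract a convergent subsequence. Condition (C) and Lemma 1(c) give $\limsup_je_j\le2e$. Cauchy–Schwarz and Fatou's lemma now give

$$\limsup_jE^j\int_0^Te_j(t,X_t)\,dt\le C\Big(E_P\int_0^Te(t,X_t)^2dt\Big)^{1/2}.$$

The right side also bounds $E\int_0^T e\,dt$, and it can be made arbitrarily small. By Minkowski's inequality, we may therefore replace $c_m$ by $\kappa$.

After this replacement, $\Lambda^j_c\xi$ is the value at the path $y=X$ of

$$E_P\Big[D^j_T\int_0^T\!\!\int_U\xi_t\cdot\kappa(t,X_t,u,y_t)\,\nu^j_t(du)\,dt\Big].$$

For each fixed path $y$, the inner integral converges boundedly and almost surely, while $D^j_T\rightharpoonup D_T$. So these expressions converge boundedly for every $y$, which proves the claim.

The same argument, without the action and the time integral, gives $\hat g^j(X_T)\Rightarrow\hat g(X_T)$.

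*Step 3: conclusion.* Lemma 6 and Steps 1 and 2 give $G^j_0\Rightarrow G_0$. By induction, every term of (8) converges in the sense $\Rightarrow$. The series converges uniformly in $j$, so $\zeta^j\Rightarrow\zeta$.

The map sending $\xi$ to the density of $E^j[\xi_t;X_t\in dx]$ has norm at most one from $L^1(dt\otimes Q^j)$ to $L^1(dt\,dx)$. It therefore remains to prove convergence of these densities for a fixed bounded progressive process $\xi$. By approximation in $L^2(dt\otimes P)$, we may take $\xi$ simple and predictable. Lemma 5 and dominated convergence in $t$ finish the proof. ∎
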